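\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\term}[1]{\text{\textcircled{\scriptsize #1}}}

\begin{document}
\title{An optimal step size rule for the ADAM-Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Neural networks are usually trained with the ADAM-Optimizer, which moves every weight against a moving average of its past gradients, with a positive step size of its own. We show that a method of this form can be as fast as the best first-order method. It suffices to change each step size of ADAM by an explicit factor between $1-\theta$ and $1+\theta$, where $\theta>0$ may be arbitrarily small. With suitable hyperparameters the error on smooth convex functions is then $\mathcal O(\theta^{-2}T^{-2})$. On strongly convex functions with condition number $\kappa$, each further digit of accuracy costs $\mathcal O(\sqrt\kappa/\theta)$ steps. Both bounds are independent of the dimension. We also prove a matching lower bound: with constant hyperparameters, no deterministic choice of such factors does better than $\min\{\kappa,\sqrt\kappa/\theta\}$. In particular, ADAM without the factor has only the worst-case linear rate of gradient descent.
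\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{T}{raining} a neural network means minimizing an error function, and the cost of training is governed by the number of gradient steps. Two devices are commonly used to reduce this number: a moving average of past gradients, and a separate step size for each weight. The ADAM-Optimizer of Kingma and Ba \cite{KB} combines them. Bock, Goppold and Wei{\ss} \cite{BGW} pointed out errors in its convergence proof, and hoped that a correct analysis would show how to make the method faster. Reddi, Kale and Kumar \cite{RKK} showed that the claimed regret bound is false in general. Convergence for suitable hyperparameters has since been established, see \cite{ZLC}. This paper is about the speed.

The benchmark is Nesterov's method \cite{Nes}. Its error on smooth convex functions is $\mathcal O(T^{-2})$, and on strongly convex functions with condition number $\kappa$ it needs $\mathcal O(\sqrt\kappa)$ steps per digit. In high dimension both orders are optimal \cite{NY}. The moving average in ADAM, however, is that of Polyak's heavy ball \cite{Pol}, which can cycle \cite{LRP}. Goujaud, Taylor and Dieuleveut \cite{GTD} proved that no constant parameters accelerate the heavy ball. Ma and Zhang \cite{MZ} proved the lower bound $\Omega(T^{-1.619})$ for all predetermined schedules with momentum in $[0,1)$. The best upper bound in the literature known to us is $\mathcal O(T^{-3/2})$, obtained by He and Zhang \cite{HZ} with random parameters. Without momentum, known step size rules reach exponents near $1.27$ \cite{AP,Div}. For ADAM an accelerated rate is known locally, in a neighbourhood of the minimizer that depends on the function \cite{DJR}. Variants designed for acceleration, such as \cite{Doz,YCX}, give up the direction of the ADAM step.

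We show that this direction can be kept. We multiply each step size by a factor in $[1-\theta,1+\theta]$, which exceeds one when the gradient and its moving average have the same sign. This needs no additional gradient, function value or memory. The results are the following.
\begin{itemize}
\item On smooth convex functions the last iterate has error $\mathcal O(\theta^{-2}T^{-2})$ (Theorem \ref{thm:convex}). The same holds for the heavy ball with this factor, which also has the optimal rate for stochastic gradients (Corollary \ref{cor:noise}).
\item On strongly convex functions, constant hyperparameters give $\mathcal O(\sqrt\kappa/\theta)$ steps per digit from every starting point (Theorem \ref{thm:strong}).
\item With constant hyperparameters, every deterministic rule with factors in $[1-\theta,1+\theta]$ needs $\Omega(\min\{\kappa,\sqrt\kappa/\theta\})$ steps per digit (Theorem \ref{thm:lower}). This determines the best rate for every $\theta$, including ADAM itself (Corollary \ref{cor:sharp}).
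\end{itemize}
Thus a variation of the step sizes by one percent already changes the order from $\kappa$ to $\sqrt\kappa$.

The factor has two ancestors. Adapting a step size to the agreement of gradient and average goes back to Jacobs \cite{Jac}, and it reappears as a zero-one mask in the cautious optimizers of Liang et al.\ \cite{LCLL}. Moreover, if our factor were allowed to be unbounded and negative, it would reproduce a gradient correction of Nesterov type, as in \cite{Sut,Doz}. Such a correction acts as damping \cite{SDJS}. The bound on the factor switches this damping off whenever a coordinate of the average is close to zero, which may happen in many coordinates at every step. The main new tool is a scalar inequality, Lemma \ref{lem:scalar}, which shows that the loss is always repaid.

\section{Neural Networks}

We collect the weights of a network in a vector $w\in\R^d$ and measure its performance by an error function $e(w)$, whose gradient is computed by Backpropagation. As in \cite{KB,BGW}, the analysis is carried out for convex $e$. Let $\F_L$ be the class of convex functions, in any dimension, that have an $L$-Lipschitz gradient and a minimizer $w^*$. Let $\F_{\mu,L}$ be the subclass of $\mu$-strongly convex functions, and put $\kappa=L/\mu$. For iterates $w_1,w_2,\dots$ we write
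\[
g_t=\nabla e(w_t),\qquad E_t=e(w_t)-e(w^*),\qquad x_t=w_t-w^*,\qquad D_T=\max_{t\le T}\|x_t\|.
\]
Norms are Euclidean, and products, quotients and roots of vectors are taken in each coordinate. We put $\clip(u;r)=\max\{-r,\min\{u,r\}\}$. The letters $c$ and $C$ denote positive absolute constants, which we have not tried to optimize.

\section{Method of moments - ADAM}

\subsection{Method of moments}

Following \cite{BGW}, we call the heavy ball the method of moments. We allow each weight its own step size.

\begin{definition}\textbf{(Method of moments with a $\theta$-rule)}\\
Let $h>0$ and $\gamma_t\in[0,1]$. Starting from $w_1$ and $p_1=g_1$, put
\[
w_{t+1}=w_t-h\,\varphi_t\,p_t,\qquad p_{t+1}=(1-\gamma_t)p_t+g_{t+1}.
\]
A $\theta$-rule is any deterministic way of choosing $\varphi_t\in[1-\theta,1+\theta]^d$ from the data $(w_k,e(w_k),g_k)_{k\le t}$.
\end{definition}

The classical method is the case $\theta=0$. All our upper bounds use one particular rule.

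\begin{definition}\textbf{(Agreement factor)}\\
The agreement factor is $\varphi_{t,i}=1+\clip(g_{t,i}/p_{t,i};\theta)$, with $\varphi_{t,i}=1$ if $p_{t,i}=0$. It satisfies
\begin{equation}\label{eq:factor}
\varphi_tp_t=p_t+a_t,\qquad a_{t,i}=\clip(g_{t,i};\theta|p_{t,i}|).
\end{equation}
\end{definition}

\subsection{ADAM-Optimizer}

Algorithm \ref{alg} inserts the agreement factor into ADAM. For $\theta=0$ it is the ADAM-Optimizer, written without bias corrections as in \cite{RKK,ZLC}.

\begin{algorithm}[h]
\KwData{step sizes $\eta_t>0$, decay rates $\beta_{1,t},\beta_{2,t}\in[0,1)$, $\epsilon>0$, $\theta\in[0,\frac12]$, initial weights $w_1$.}
Set $m_0=v_0=0$\\
\For{$t=1,2,\dots$}{
$g_t=\nabla e(w_t)$\\
$m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$\\
$v_t=\beta_{2,t}v_{t-1}+(1-\beta_{2,t})g_t^2$\\
$\varphi_t=1+\clip\big((1-\beta_{1,t})g_t/m_t;\theta\big)$, and $\varphi_{t,i}=1$ where $m_{t,i}=0$\\
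$w_{t+1}=w_t-\eta_t\,\varphi_t\,m_t/(\sqrt{v_t}+\epsilon)$}
\caption{ADAM-Optimizer with agreement factor}
\label{alg}
\end{algorithm}

We always choose $\eta_t$ so that $h=\eta_t(1-\beta_{1,t})/\epsilon$ does not depend on $t$. With $p_t=m_t/(1-\beta_{1,t})$ the algorithm becomes
\begin{equation}\label{eq:form}
w_{t+1}=w_t-h_t\,\varphi_t\,p_t,\qquad p_{t+1}=(1-\gamma_t)p_t+g_{t+1},\qquad p_1=g_1,
\end{equation}
where
\[
h_{t,i}=\frac{h\epsilon}{\sqrt{v_{t,i}}+\epsilon}\le h,\qquad
1-\gamma_t=\frac{\beta_{1,t+1}(1-\beta_{1,t})}{1-\beta_{1,t+1}}.
\]
The method of moments is the case $h_{t,i}=h$. We treat both methods together under the conditions
\begin{equation}\label{eq:cond}
0<\theta\le\tfrac12,\qquad 0<h_{t,i}\le h\le\frac{\theta^2}{150L},\qquad 0\le\gamma_t\le\frac{\theta}{150},\qquad (1-\gamma_t)h_{t+1,i}\le h_{t,i}.
\end{equation}
Since $v_{t+1}\ge\beta_{2,t+1}v_t$, the last condition holds for Algorithm \ref{alg} whenever $\beta_{2,t+1}\ge(1-\gamma_t)^2$.

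\section{Convergence proof}

We begin by recalling a standard property of smooth convex functions.

\begin{lemma}\label{lem:convex}
For $e\in\F_L$ and all $x,y$,
\[
e(y)\ge e(x)+\ip{\nabla e(x)}{y-x}+\frac1{2L}\|\nabla e(y)-\nabla e(x)\|^2 .
\]
\end{lemma}

See \cite[Theorem 2.1.5]{Nes}. In particular $\|g_t\|^2\le2LE_t$ and $\ip{x_t}{g_t}\ge E_t$. We also use $E_t\le\frac L2\|x_t\|^2$ and, on $\F_{\mu,L}$, the bounds $\frac\mu2\|x_t\|^2\le E_t\le\frac1{2\mu}\|g_t\|^2$.

The next lemma concerns a single coordinate. The clip in \eqref{eq:factor} is active when $|p|<|g|/\theta$. Each step adds $g$ to $p$, so $p$ crosses this zone in about $2/\theta$ steps unless $g$ changes. The function $Q$ below records how much of the crossing remains. Changes of $g$ will be paid for by the last term of Lemma \ref{lem:convex}.

\begin{lemma}\label{lem:scalar}
Let $0<\theta\le\frac12$, $M=1+1/\theta$ and
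\[
Q(p,g)=Mg^2-g\,\clip(p;M|g|).
\]
Then $0\le Q(p,g)\le2Mg^2$. Let $p,g,g'\in\R$ and $0\le\gamma\le\theta/150$, and put $b=1-\gamma$, $a=\clip(g;\theta|p|)$ and $p'=bp+g'$. Then
\[
\frac1b\Big(\frac{p'^2}2+Q(p'-g',g')\Big)-g'(p+a)\;\le\;\frac{bp^2}2+Q(p-g,g)-\frac{g^2}4+33M^2(g'-g)^2 .
\]
\end{lemma}

\begin{proof}
The bounds on $Q$ are immediate. Note that $3\le M\le\frac3{2\theta}$ and $\gamma M\le0.01$. Put $\Delta=|g'-g|$. We first show that
\begin{align}
Q(p,g)-ga&\le Q(p-g,g)-g^2,\label{eq:Q1}\\
Q(bp,g')&\le Q(p,g)+\gamma Mg^2+4M(|g|+\Delta)\Delta.\label{eq:Q2}
\end{align}
If $|g|\le\theta|p|$, then $a=g$, and $Q(p,g)\le Q(p-g,g)$ because the clip is monotone. Otherwise both $|p|$ and $|p-g|$ are at most $M|g|$. Then $Q(p,g)=Q(p-g,g)-g^2$, and $ga\ge0$. This proves \eqref{eq:Q1}.

For \eqref{eq:Q2}, the inequality $|\clip(p;r)-\clip(bp;r)|\le\gamma r$ gives $Q(bp,g)\le Q(p,g)+\gamma Mg^2$. The function $u\mapsto Q(bp,u)$ is continuous and piecewise equal to $Mu^2-bpu$, to $0$ or to $2Mu^2$. The first formula applies where $|bp|\le M|u|$. So its derivative is at most $4M|u|$ in absolute value, and \eqref{eq:Q2} follows.

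Since $p'^2/(2b)-g'p=bp^2/2+g'^2/(2b)$, the left side of the claim equals
\[
\frac{bp^2}2+\frac1b\Big(\frac{g'^2}2+Q(bp,g')\Big)-g'a .
\]
We have $(\frac1b-1)(\frac12+2M)\le0.03$ and $-g'a\le-ga+|g|\Delta$. Hence the terms after $bp^2/2$ are at most
\[
0.53\,(|g|+\Delta)^2+Q(bp,g')-ga+|g|\Delta\;\le\;Q(p-g,g)-0.46\,g^2+5M|g|\Delta+5M\Delta^2,
\]
where we used \eqref{eq:Q2} and then \eqref{eq:Q1}. Finally $5M|g|\Delta\le0.2\,g^2+31.25\,M^2\Delta^2$ and $5M\le\frac53M^2$.
\end{proof}

\begin{definition}\textbf{(Energy)}\\
For the iteration \eqref{eq:form} put
\[
K_t=\frac12\sum_ih_{t,i}p_{t,i}^2,\quad
\Gamma_t=\sum_ih_{t,i}g_{t,i}^2,\quad
S_t=\frac12\sum_i\frac{x_{t,i}^2}{h_{t,i}},\quad
X_t=\ip{x_t}{p_t},\quad
Y_t=\ip{x_t}{p_t-g_t}.
\]
The energy is
\[
H_t=E_t+K_t+\sum_ih_{t,i}\,Q(p_{t,i}-g_{t,i},\,g_{t,i}).
\]
\end{definition}

\begin{lemma}\label{lem:energy}
Let $e\in\F_L$, use the agreement factor, and assume \eqref{eq:cond}. Then for all $t\ge1$
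\begin{align}
&H_{t+1}\le H_t-\gamma_tK_t-\tfrac14\Gamma_t,\label{eq:H}\\
&E_t+K_t\le H_t\le1.02\,E_t+K_t,\qquad H_1\le1.03\,E_1,\label{eq:Hsize}\\
&Y_t\le X_t-E_t,\qquad Y_{t+1}\ge(1-\gamma_t)X_t-3K_t,\label{eq:Y}\\
&|X_t|\le2\sqrt{S_tK_t},\qquad|Y_t|\le\sqrt{6S_tH_t}.\label{eq:Ysize}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:scalar} with $(p,g,g',\gamma)=(p_{t,i},g_{t,i},g_{t+1,i},\gamma_t)$, multiply by $h_{t,i}$ and sum over $i$. We have $h_{t+1,i}\le h_{t,i}/(1-\gamma_t)$ and $33M^2h\le\frac1{2L}$. Together with \eqref{eq:factor} this gives
\[
H_{t+1}-E_{t+1}+\ip{g_{t+1}}{w_{t+1}-w_t}\le H_t-E_t-\gamma_tK_t-\tfrac14\Gamma_t+\frac1{2L}\|g_{t+1}-g_t\|^2 .
\]
By Lemma \ref{lem:convex},
\[
E_{t+1}-\ip{g_{t+1}}{w_{t+1}-w_t}\le E_t-\frac1{2L}\|g_{t+1}-g_t\|^2 .
\]
The sum of these two inequalities is \eqref{eq:H}.

Next, $\Gamma_t\le2hLE_t\le\theta^2E_t/75\le E_t/300$. The last sum in $H_t$ lies between $0$ and $2M\Gamma_t\le E_t/50$, and $K_1=\Gamma_1/2$. This proves \eqref{eq:Hsize}.

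The first part of \eqref{eq:Y} is convexity. The second follows from $\varphi_{t,i}\le\frac32$ and
\[
Y_{t+1}=(1-\gamma_t)\ip{x_{t+1}}{p_t}=(1-\gamma_t)\Big(X_t-\sum_ih_{t,i}\varphi_{t,i}p_{t,i}^2\Big).
\]
Finally, \eqref{eq:Ysize} follows from the Cauchy--Schwarz inequality and $(\sqrt{2K_t}+\sqrt{\Gamma_t})^2\le3(K_t+E_t)$.
\end{proof}

We now combine the energy with a cross term and a distance term, as is done for the continuous model of Nesterov's method in \cite{SBC}.

\begin{theorem}\label{thm:convex}
Let $e\in\F_L$, $0<\theta\le\frac12$, $\epsilon>0$, $h=\theta^2/(150L)$ and $t_0=1800/\theta$. Run Algorithm \ref{alg} with
\[
\beta_{1,t}=1-\frac{13}{t+t_0},\qquad\beta_{1,t}\le\beta_{2,t}<1,\qquad\eta_t=\frac{h\epsilon}{1-\beta_{1,t}}.
\]
Then for all $T\ge1$
\begin{equation}\label{eq:main1}
E_T\le C\Big(1+\frac{L^2D_T^2}{\theta\epsilon^2}\Big)\frac{LD_T^2}{\theta^2T^2}.
\end{equation}
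If $\epsilon\ge10^5LD_1/\sqrt\theta$, then
\begin{equation}\label{eq:main2}
E_T\le C\,\frac{L\|w_1-w^*\|^2}{\theta^2T^2}.
\end{equation}
The method of moments with the agreement factor, the same $h$ and $\gamma_t=12/(t+t_0)$ satisfies \eqref{eq:main2} from every starting point.
\end{theorem}

\begin{proof}
Write $n=t+t_0$, so that $n>3600$. The chosen decay rates give $\gamma_t=12/n\le\theta/150$ and $\beta_{2,t+1}\ge1-\frac{13}{n+1}\ge(1-\frac{12}n)^2$. So \eqref{eq:cond} holds. Put
\[
\Phi_t=(n-1)^2H_t-3(n-1)Y_t+33S_t .
\]
By \eqref{eq:Ysize} we have $3(n-1)|Y_t|\le\frac12(n-1)^2H_t+27S_t$, hence
\begin{equation}\label{eq:Philow}
\Phi_t\ge\tfrac12(n-1)^2H_t+6S_t .
\end{equation}
The increment of $\Phi_t$ consists of three terms:
\[
\Phi_{t+1}-\Phi_t=\underbrace{n^2H_{t+1}-(n-1)^2H_t}_{\term1}+\underbrace{3(n-1)Y_t-3nY_{t+1}}_{\term2}+\underbrace{33(S_{t+1}-S_t)}_{\term3}.
\]
For $\term1$, inequalities \eqref{eq:H} and \eqref{eq:Hsize} give
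\[
\term1\le2nH_t-12nK_t-\tfrac14n^2\Gamma_t\le2.04\,nE_t-10nK_t-\tfrac14n^2\Gamma_t .
\]
For $\term2$, inequality \eqref{eq:Y} gives
\[
\term2\le3(n-1)(X_t-E_t)-3(n-12)X_t+9nK_t=33X_t-3(n-1)E_t+9nK_t .
\]
For $\term3$, we expand $x_{t+1}=x_t-h_t(p_t+a_t)$ and use $|a_{t,i}|\le\min\{|g_{t,i}|,\frac12|p_{t,i}|\}$:
\[
\term3\le33\Big(-X_t+\sqrt{2S_t\Gamma_t}+\tfrac94K_t+Z_t\Big),\qquad
Z_t=\frac12\sum_ix_{t+1,i}^2\Big(\frac1{h_{t+1,i}}-\frac1{h_{t,i}}\Big).
\]
In the sum, the terms with $X_t$ cancel, and the coefficients of $E_t$ and $K_t$ are negative. Moreover $33\sqrt{2S_t\Gamma_t}-\frac14n^2\Gamma_t\le2178\,S_t/n^2$. With \eqref{eq:Philow} we obtain
\begin{equation}\label{eq:rec}
\Phi_{t+1}\le\Big(1+\frac{363}{n^2}\Big)\Phi_t+33Z_t,\qquad\prod_{t\ge1}\Big(1+\frac{363}{(t+t_0)^2}\Big)\le2 .
\end{equation}
Since $Y_1=0$, $ht_0^2=21600/L$ and $\sqrt{v_{1,i}}\le LD_1$, the initial value satisfies
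\begin{equation}\label{eq:Phi1}
h\Phi_1\le(11200+17LD_1/\epsilon)\,D_1^2 .
\end{equation}
Also $E_T\le2\Phi_T/T^2$ by \eqref{eq:Philow}. For the method of moments, $Z_t=0$ and the term with $\epsilon$ in \eqref{eq:Phi1} is absent. This proves the last assertion.

It remains to estimate $Z_t$ for Algorithm \ref{alg}. We have $\sqrt{v_{t+1,i}}-\sqrt{v_{t,i}}\le\sqrt{13/n}\,\|g_{t+1}\|$, and $\|g_{t+1}\|^2\le2LE_{t+1}\le4L\Phi_{t+1}/n^2$. Put $\Psi_T=\max_{t\le T}\Phi_t$. For $t<T$ it follows that
\[
33Z_t\le\frac{119\,D_T^2\sqrt{L\Psi_T}}{h\epsilon\,n^{3/2}} .
\]
As $\sum_tn^{-3/2}\le2/\sqrt{t_0}$, inequality \eqref{eq:rec} gives $\Psi_T\le2\Phi_1+476\,D_T^2\sqrt{L\Psi_T/t_0}/(h\epsilon)$. We solve for $\Psi_T$ and use $ht_0=12\theta/L$:
\begin{equation}\label{eq:Psi}
h\Psi_T\le4h\Phi_1+2\cdot10^4\,\frac{L^2D_T^4}{\theta\epsilon^2}.
\end{equation}
Together with \eqref{eq:Phi1} this proves \eqref{eq:main1}.

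Now let $\epsilon\ge10^5LD_1/\sqrt\theta$, so that $h\Phi_1\le12000\,D_1^2$. By \eqref{eq:Philow},
\[
\|x_t\|^2\le2hS_t\le\tfrac13h\Phi_t,\qquad\|w_{t+1}-w_t\|^2\le\tfrac92hK_t\le9h\Phi_t/t_0^2 .
\]
Hence $D_T^2\le h\Psi_{T-1}$ for $T\ge2$. If $h\Psi_{T-1}\le60000\,D_1^2$, then \eqref{eq:Psi} gives $h\Psi_T\le(48000+7200)D_1^2$. By induction $h\Psi_T\le60000\,D_1^2$ for all $T$, which proves \eqref{eq:main2}.
\end{proof}

In \cite{KB,BGW} a bound on $D_T$ is an assumption. Here $E_t\le1.03\,E_1$ for all $t$. So $D_T$ stays bounded, for every $\epsilon>0$, as soon as the set of minimizers is bounded.

The factor cannot be dropped from \eqref{eq:main2}. By \cite[Theorem 2.1]{MZ}, the classical method of moments with any predetermined nonnegative step sizes and momenta in $[0,1)$ has worst-case error at least $cLD_1^2/(T^{(1+\sqrt5)/2}\log T)$ after $T\ge2$ steps. If we run Algorithm \ref{alg} with $\varphi_t=1$ on $r^2e(w/r)$ from $rw_1$, then its iterates divided by $r$ converge to those of that method as $r\to0$. So it obeys the same lower bound.

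The proof of Theorem \ref{thm:convex} also covers noisy gradients.

\begin{corollary}\label{cor:noise}
Let $e\in\F_L$, and let $\theta$ and $t_0$ be as in Theorem \ref{thm:convex}. Suppose that $g_t=\nabla e(w_t)+\xi_t$, where $\xi_t$ has conditional mean zero given the past and $\Ex\|\xi_t\|^2\le\sigma^2$. Run the method of moments with the agreement factor, $\gamma_t=12/(t+t_0)$ and $h=\min\{\theta^2/(450L),\ \theta D_1\sigma^{-1}(T+t_0)^{-3/2}\}$. Then
\[
\Ex E_T\le C\Big(\frac{LD_1^2}{\theta^2T^2}+\frac{\sigma D_1}{\theta\sqrt T}\Big).
\]
\end{corollary}

\begin{proof}
Lemma \ref{lem:scalar} holds for arbitrary numbers, hence for the noisy gradients. The terms $\ip{\xi_{t+1}}{w_{t+1}-w_t}$ and $\ip{\xi_t}{x_t}$ have mean zero. Furthermore
\[
\Ex\|g_{t+1}-g_t\|^2\le3\,\Ex\|\nabla e(w_{t+1})-\nabla e(w_t)\|^2+6\sigma^2,\qquad\Ex\Gamma_t\le2hL\,\Ex E_t+h\sigma^2,
\]
and now $99M^2h\le\frac1{2L}$. So \eqref{eq:H} and the upper bounds in \eqref{eq:Hsize} hold in expectation with an additional term $Ch\sigma^2/\theta^2$, and \eqref{eq:Y} holds in expectation unchanged. The variable $\ip{x_t}{p_t-\nabla e(w_t)}$ has the same mean as $Y_t$ and obeys the bound in \eqref{eq:Ysize}. Thus \eqref{eq:Philow} holds in expectation too. In place of \eqref{eq:rec} and \eqref{eq:Phi1} we get
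\[
\Ex\Phi_{t+1}\le\Big(1+\frac{363}{n^2}\Big)\Ex\Phi_t+\frac{Cn^2h\sigma^2}{\theta^2},\qquad
\Ex\Phi_1\le\frac{CD_1^2}h+\frac{Ct_0^2h\sigma^2}{\theta^2}.
\]
With $N=T+t_0$ this yields $\Ex E_T\le C\big(D_1^2/(hN^2)+Nh\sigma^2/\theta^2\big)$. Inserting $h$ proves the claim.
\end{proof}

For fixed $\theta$ this is the optimal order in both terms, see \cite{Lan}. We return to exact gradients and turn to constant hyperparameters.

\begin{theorem}\label{thm:strong}
Let $e\in\F_{\mu,L}$, $0<\theta\le\frac12$ and $\epsilon>0$. Run Algorithm \ref{alg} with the constant parameters
\[
\beta_1=1-\frac\theta{150\sqrt\kappa},\qquad\beta_1\le\beta_2<1,\qquad\eta=\frac{\theta\epsilon}{\sqrt{\mu L}}.
\]
Put $G=2\sqrt{LE_1}$ and $\rho=1+G/\epsilon$. Then for all $t\ge1$
\[
E_t\le2E_1\exp\Big(-\frac{\theta\,(t-T_0)}{5400\sqrt\kappa}\Big),\qquad\text{where}\quad
T_0\le C\Big(\frac{\rho\sqrt\kappa}\theta+\frac1{1-\beta_2}\Big)\ln(2\rho).
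\]
If $\epsilon\ge G$, one can take $T_0=1$.
\end{theorem}

\begin{proof}
Here $\gamma_t=\gamma=\theta/(150\sqrt\kappa)$ and $h=\theta^2/(150L)$. So \eqref{eq:cond} holds, and $\mu h=150\gamma^2$. By Lemma \ref{lem:energy}, $E_t\le H_t\le1.03\,E_1$. Hence $\|g_t\|\le G$ and $h_{t,i}\ge h/\rho$ for all $t$.

Suppose that $h_{t,i}\ge h/r$ for some $r\ge1$, all $i$ and all $t\ge t_1$. For these $t$, strong convexity gives $\gamma^2S_t\le rE_t/150$. Put $\lambda=\gamma/(6r)$ and $\Phi_t=H_t-\lambda Y_t$. By \eqref{eq:Ysize},
\[
\lambda|Y_t|\le\frac{H_t}{30},\qquad\gamma|X_t|\le2\sqrt{\frac{rE_tK_t}{150}}\le\frac{E_t}2+\frac{rK_t}{75}.
\]
Inequalities \eqref{eq:H}, \eqref{eq:Y} and \eqref{eq:Hsize} now give
\[
\Phi_{t+1}-\Phi_t\le-\gamma K_t-\lambda(E_t-3K_t-\gamma X_t)\le-\frac\lambda2(E_t+K_t)\le-\frac\lambda3\Phi_t .
\]
Therefore
\begin{equation}\label{eq:linear}
E_t\le2E_1\exp\Big(-\frac{\gamma(t-t_1)}{18r}\Big)\qquad(t\ge t_1).
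\end{equation}
If $\epsilon\ge G$, we take $t_1=1$ and $r=2$, and the proof is finished.

In general we first take $t_1=1$ and $r=\rho$. Then $\|g_t\|^2\le G^2/(2\rho^2)\le\epsilon^2/2$ for all $t\ge T_1=1+\lceil18\rho\ln(2\rho^2)/\gamma\rceil$. Consequently $v_{t,i}\le\beta_2^{t-T_1}G^2+\epsilon^2/2\le\epsilon^2$ for all $t\ge T_0=T_1+\lceil\ln(2\rho^2)/(1-\beta_2)\rceil$. We apply \eqref{eq:linear} again with $t_1=T_0$ and $r=2$. For $t<T_0$ the claim follows from $E_t\le2E_1$.
\end{proof}

\section{Optimality proof}

We show that the order $\theta/\sqrt\kappa$ in Theorem \ref{thm:strong} cannot be improved by any other rule. To make the lower bound strong, we use a weak notion of linear convergence.

\begin{definition}\textbf{(Rate)}\\
A method has rate $q\in(0,1)$ on $\F_{\mu,L}$ if there are a constant $B$ and radii $r_T>0$ with the following property. For every $T$, every dimension, every $e\in\F_{\mu,L}$ and every starting point with $D_1\le r_T$, we have $E_t\le Bq^tE_1$ for all $t\le T$.
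\end{definition}

The cycles of \cite{GTD} are known to survive sufficiently small perturbations. Our rules may use their whole range to damp an oscillation, so we construct the function while the method runs, in the manner of the resisting oracles of \cite{NY}. The iterates are steered along an undamped oscillation that never returns close to an earlier point.

\begin{lemma}\label{lem:osc}
There is an absolute constant $\alpha>0$ with the following property. Let $\kappa\ge240$, $hL\le18$ and $\nu=\sqrt{hL}/10$. Suppose that $\gamma_t=\gamma\le\alpha\nu^2$ and $\theta\le\alpha\nu$. Then for every $\theta$-rule, every $T\ge1/\nu$ and every $r>0$ there are $e\in\F_{\mu,L}$ and a starting point with $0<D_1\le r$ such that the method of moments has $E_T\ge cE_1$.
\end{lemma}

\begin{proof}
Rescaling the weights turns a $\theta$-rule into a $\theta$-rule, so we may assume $r=1$. Note that $\nu<\frac12$. Put $\ell_t=\nu\min\{1,\nu t\}$.

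\emph{The reference oscillation.} Let $\tau_j=\nu(1+j/d)$ for $j=1,\dots,d$, where $d$ is chosen below. Let $A$ be diagonal with entries $4\sin^2(\tau_j/2)/h$. The entries of $hA$ lie in $[0.9\nu^2,4\nu^2]$, so those of $A$ lie in $[L/120,L/25]$. Define
\[
z_{t,j}=d^{-1/2}\cos\big((t-\tfrac12)\tau_j\big),\qquad\bar y_t=z_{t+1}-z_t\qquad(t\ge0).
\]
Then $\bar y_0=0$, $\bar y_t=\bar y_{t-1}-hAz_t$ and $\|\bar y_t\|\le4\ell_t$. We claim that there is an absolute constant $c_1\in(0,1)$ such that, for $d$ large enough,
\begin{equation}\label{eq:sep}
\|z_t-z_k\|\ge c_1\ell_t\quad(1\le k<t\le T),\qquad\|z_t\|\ge c_1\min\{1,\nu t\}\quad(1\le t\le T).
\end{equation}
Let $\tau$ be uniform on $[\nu,2\nu]$ and let $x>0$. Then $|\sin(x\tau)|\ge\min\{1,x\nu\}/36$ with probability at least $\frac34$. For $x\nu\le\pi/4$ this holds for every $\tau$. For $x\nu>\pi/4$, the set where $|\sin|<\frac1{36}$ meets $[x\nu,2x\nu]$ in at most $x\nu/\pi+2$ intervals of length at most $\pi/36$, whose total length is at most $x\nu/4$. We apply this to the sines in
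\begin{gather*}
\cos\big((k-\tfrac12)\tau\big)-\cos\big((t-\tfrac12)\tau\big)=2\sin\frac{(t+k-1)\tau}2\,\sin\frac{(t-k)\tau}2,\\
\big|\cos\big((t-\tfrac12)\tau\big)\big|\ge\tfrac12\big|\sin((2t-1)\tau)\big|.
\end{gather*}
This gives \eqref{eq:sep} with mean squares over $\tau$ in place of squared norms. The finitely many squared norms are Riemann sums for these mean squares, so the claim follows.

\emph{The answers given to the method.} Start at $w_1=z_1$, and put $y_t=-hp_t$ and $y_0=0$. Whatever the rule does,
\[
y_t=(1-\gamma)y_{t-1}-hg_t,\qquad w_{t+1}=w_t+y_t+\zeta_t,\qquad\|\zeta_t\|\le\theta\|y_t\|.
\]
Let $u_t=w_t-z_t$ and $s_t=y_t-\bar y_t$ be the deviations from the reference. At $w_t$ we return the value $\frac12\ip{w_t}{Aw_t}$ and the gradient $g_t=Aw_t+\xi_t$, where
\[
h\xi_t=-\gamma y_{t-1}+(2\nu-\nu^2)s_{t-1}+(\nu^2I-hA)u_t .
\]
These quantities are known when $w_t$ is queried. The choice gives $s_t=(1-\nu)^2s_{t-1}-\nu^2u_t$. With $o_t=s_t+\nu u_t$ we get $u_1=o_1=0$ and
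\[
u_{t+1}=(1-\nu)u_t+o_t+\zeta_t,\qquad o_{t+1}=(1-\nu)(o_t+\nu\zeta_t).
\]
Let $\alpha\le c_1/40$. We show by induction that
\[
\|o_t\|\le5\theta\ell_t,\qquad\|u_t\|\le10\theta\ell_t/\nu .
\]
If these bounds hold at time $t$, then $\|s_t\|\le15\theta\ell_t\le\ell_t$, hence $\|y_t\|\le5\ell_t$ and $\|\zeta_t\|\le5\theta\ell_t$. The two recursions and $\ell_t\le\ell_{t+1}$ give the bounds at time $t+1$. It follows that
\begin{equation}\label{eq:xi}
\|u_t\|\le10\alpha\ell_t,\qquad\|\xi_t\|\le(5\gamma+60\nu\theta)\ell_t/h\le\alpha L\ell_t .
\end{equation}

\emph{The function.} By \eqref{eq:sep} and \eqref{eq:xi} we have $\|w_t-w_k\|\ge c_1\ell_t/2$ for $k<t\le T$, and $\|w_t\|\ge\frac{c_1}2\min\{1,\nu t\}$. So the closed balls of radius $\varrho_t=c_1\ell_t/5$ around the points $w_t$ are disjoint and do not contain $0$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$, and define
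\[
e(w)=\frac12\ip w{Aw}+\sum_{t=1}^T\chi\Big(\frac{\|w-w_t\|^2}{\varrho_t^2}\Big)\ip{\xi_t}{w-w_t}.
\]
This function has the returned values and gradients at $w_1,\dots,w_T$. Since the rule is deterministic, these points are the iterates on $e$. At every point at most one term of the sum is active, and its Hessian has norm at most
\[
\Big(6\max_{[0,1]}|\chi'|+4\max_{[0,1]}|\chi''|\Big)\frac{\|\xi_t\|}{\varrho_t}\le C\alpha L .
\]
We choose $\alpha$ so small that this is at most $L/240$. Then $e\in\F_{\mu,L}$, with minimizer $0$ and minimum $0$. Finally $E_1\le L/50$ and $E_T\ge\frac L{240}(c_1/2)^2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0\le\theta\le\frac34$, $h>0$ and $\gamma_t=\gamma\in(0,1]$. If the method of moments with some $\theta$-rule has rate $q$ on $\F_{\mu,L}$, then
\[
1-q\le C\max\Big\{\frac1\kappa,\frac\theta{\sqrt\kappa}\Big\}.
\]
\end{theorem}

\begin{proof}
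We may assume $\kappa\ge240$. All factors lie in $[\frac14,2]$. We first test the method on two quadratics in one dimension. The estimates hold for every $w_1>0$ with the same constants, so the radii $r_T$ play no role.

Let $e(w)=Lw^2/2$ and suppose that $hL\ge18$. Put $p_0=0$. If $h|p_{t-1}|\le6|w_t|$, then $h|p_t|\ge12|w_t|$ and $|w_{t+1}|\ge2|w_t|$. This in turn gives $h|p_t|\le4(|w_t|+|w_{t+1}|)\le6|w_{t+1}|$. So the iterates grow exponentially, which is impossible. Hence $hL<18$.

Now let $e(w)=\mu w^2/2$, $\omega=\sqrt{h\mu}$ and $u_t=hp_t/\omega$. Then
\[
u_1=\omega w_1,\qquad w_{t+1}=w_t-\omega\varphi_tu_t,\qquad u_{t+1}=(1-\gamma)u_t+\omega w_{t+1}.
\]
We claim that
\begin{equation}\label{eq:slow}
1-q\le80\min\{\omega,\ \omega^2/\gamma\}.
\end{equation}
Suppose first that $\gamma\ge4\omega$. If $0<u_t\le2\omega w_t/\gamma$, which is true for $t=1$, then $w_{t+1}\ge(1-4\omega^2/\gamma)w_t\ge(1-\gamma/4)w_t$. Since $(1-\gamma)/(1-\gamma/4)\le1-\gamma/2$, we get $0<u_{t+1}\le2\omega w_{t+1}/\gamma$. By induction $\sqrt q\ge1-4\omega^2/\gamma$, and \eqref{eq:slow} follows.

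Suppose next that $\gamma<4\omega$. It suffices to show $1-q\le20\omega$, so let $\omega<\frac1{20}$. The recursion gives $|w_{t+1}|+|u_{t+1}|\ge(1-7\omega)(|w_t|+|u_t|)$, while $|u_t|\le4(|w_t|+|w_{t+1}|)/\omega$. Hence $\sqrt q\ge1-7\omega$. This proves \eqref{eq:slow}.

With $\nu=\sqrt{hL}/10$ we have $\omega=10\nu/\sqrt\kappa$. Since the method has a rate $q<1$, Lemma \ref{lem:osc} shows that $\nu^2<\gamma/\alpha$ or $\nu<\theta/\alpha$. By \eqref{eq:slow}, the first case gives $1-q\le C/\kappa$ and the second gives $1-q\le C\theta/\sqrt\kappa$.
\end{proof}

Theorems \ref{thm:strong} and \ref{thm:lower} together determine the best rate of Algorithm \ref{alg}.

\begin{corollary}\label{cor:sharp}
Let $0\le\theta\le\frac12$ and $\epsilon>0$. Let $q^*$ be the infimum of the rates of Algorithm \ref{alg} on $\F_{\mu,L}$ over all constant $\eta>0$ and $\beta_1,\beta_2\in[0,1)$. Then
\[
c\max\Big\{\frac1\kappa,\frac\theta{\sqrt\kappa}\Big\}\le1-q^*\le C\max\Big\{\frac1\kappa,\frac\theta{\sqrt\kappa}\Big\}.
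\]
In particular, the best rate of the ADAM-Optimizer ($\theta=0$) is $1-\Theta(1/\kappa)$.
\end{corollary}

\begin{proof}
For $\theta>0$, Theorem \ref{thm:strong} gives $1-q^*\ge c\theta/\sqrt\kappa$, with $r_T=1$. For the other term take $\beta_1=\beta_2=0$, $\eta=\epsilon/(2L)$ and $r_T=\epsilon/L$. As long as $E_t\le E_1$ we have $\|g_t\|\le\epsilon$, and the update is a gradient step whose step sizes lie in $[\frac1{4L},\frac1L]$. So $E_{t+1}\le E_t-\|g_t\|^2/(8L)\le(1-\frac1{4\kappa})E_t$.

For the upper bound, fix any constant parameters and any $\theta'\in(\theta,\frac34]$. By \eqref{eq:form}, Algorithm \ref{alg} is the method of moments with $\gamma=1-\beta_1$ and the factors $\varphi_t\epsilon/(\sqrt{v_t}+\epsilon)$. Projecting these factors onto $[1-\theta',1+\theta']$ defines a $\theta'$-rule. Since $\|p_t\|\le tLD_t$, its iterates satisfy $D_T\le(1+2hLT)^TD_1$. For small $D_1$ all gradients up to time $T$ are therefore so small that the projection is inactive, uniformly in the function and the dimension. So every rate of Algorithm \ref{alg} is a rate of this $\theta'$-rule. We apply Theorem \ref{thm:lower} and let $\theta'\to\theta$.
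\end{proof}

\section{Conclusion and outlook}

The moving average in the ADAM-Optimizer is no obstacle to optimal speed. An arbitrarily small relative change of the individual step sizes gives Nesterov's rates on convex and on strongly convex functions. For constant hyperparameters we found the exact order of the gain: it begins at $\theta\approx\kappa^{-1/2}$ and grows linearly in $\theta$ from there.

The results have limits. Our parameters use $L$, and in Theorem \ref{thm:strong} also $\mu$, and they require $\beta_1$ close to one. The proofs tolerate the second moment $v_t$ but do not profit from it. A small $\epsilon$ therefore enlarges the constant in \eqref{eq:main1} and the time $T_0$, and we treated noise only for the method of moments. The lower bound concerns deterministic rules with constant hyperparameters. We do not know whether positive step sizes for the individual weights, free of any bound, can reach the optimal rates with a fixed decay rate such as $\beta_1=0.9$. Since our absolute constants are large, the practical value of the agreement factor has to be decided by experiments.

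\end{document}
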